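# One Random Function of the Predictor Characterizes All Effective Subspaces under a Weak Moment Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukumizu, Bach and Jordan showed that a projection $U$ of $X$ retains all the information about a response $Y$ exactly when two conditional covariance operators coincide, one conditioned on $U$ and one on $X$. Their theorem and its later versions need a kernel space rich enough to fit the regression of $Y$ on all of $X$. We show that the kernel space of $U$, tensored with the two-dimensional space spanned by $1$ and one Gaussian random function of $X$, is enough. We assume that $X$ has a density $p$ with $E[|X|^\tau+p(X)^\tau]<\infty$ for some $\tau>0$, and that the response kernel is bounded and probability-determining. No smoothness is assumed. Almost surely, the characterization then holds for all subspaces at once, and the gap between the operators is bounded below by a multiple of a power of a standard kernel measure of conditional dependence. The proof rests on a polynomial covering bound for conditional expectations given linear projections. A counterexample shows that, if $X$ is only assumed to have a density, no finite number of these random functions suffices.

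## 1 Introduction

Let $Y$ be a response and $X\in\mathbb R^m$ a predictor. A subspace $S\subset\mathbb R^m$, with orthogonal projection $\Pi_S$, is *effective* if

$$Y\perp\!\!\!\perp X\mid U,\qquad U=\Pi_SX. \tag{1}$$

Kernel dimensionality reduction is based on an operator form of (1), due to Fukumizu, Bach and Jordan [1, Theorem 5]. It states that $\Sigma_{YY|U}\ge\Sigma_{YY|X}$, with equality if and only if (1) holds. The first operator is computed in a reproducing kernel Hilbert space (RKHS) $\mathcal H_{11}$ of functions of $U$. The second is computed in a product $\mathcal H_{11}\otimes\mathcal H_{12}$, which is assumed to contain $E[g(Y)\mid X=\cdot\,]$ for every $g$ in the response space. In [2, Theorem 4] the same authors replaced this assumption by denseness in $L^2(P_X)$, modulo constants. Subsequent treatments [3, 4, 5] also obtain their characterizations from dense or characteristic spaces. Thus, to certify a low-dimensional regression, one compares it with a fully nonparametric regression on $\mathbb R^m$.

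For a *fixed* conditioning variable much less is needed. That a random test function detects a fixed alternative is an idea of Bierens [6], developed for kernels in [7]. The closest result to ours is that of Scetbon, Meunier and Romano [8], who show that analytic kernel embeddings evaluated at random locations almost surely detect a given conditional dependence. Yin and Li [9] use random transformations of the response, rather than of the predictor, for dimension reduction.

In dimensionality reduction, however, $S$ is selected from a continuum after the test functions have been drawn. A random function that works for each $S$ may then fail for some $S$ with probability one (Section 3.1). Finite witness theorems [10, 11] handle a continuum of parameters, but they need analytic or subanalytic dependence on the parameter. That is not available when the law of $(X,Y)$ is unrestricted.

In this paper we show that one may take $\mathcal H_{12}=\operatorname{span}\{1,h\}$, where $h$ is a single sample path of a Gaussian process on $\mathbb R^m$, and that the same $h$ serves for all subspaces (Theorem 4). Among spaces containing the constants this dimension is the least possible. The result is quantitative, and its constants do not depend on the conditional law of $Y$. Our only assumption on the distribution is the following.

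**(M)** $X$ has a Lebesgue density $p$, and $E[|X|^\tau+p(X)^\tau]\le L$ for some $\tau>0$ and $1\le L<\infty$.

This covers Gaussian and Cauchy laws, products of gamma or beta laws, and the uniform law on any bounded Borel set of positive volume. The characterization in [2] does not need (M). Ours does need some such condition: Theorem 5 shows that it can fail for a compactly supported density. In Section 4 we show that, under (M), it also suffices to add a fixed number of generic linear regressors to $\mathcal H_{11}$.

The main new tool is Theorem 2, which bounds the covering numbers of the family $\{E[F(X)\mid\Pi_SX]\}_S$ for an arbitrary bounded measurable $F$. The passage from covering numbers to an almost sure statement follows the pattern of embedding theorems such as [12, 13].

## 2 Kernel characterization with one random function

### 2.1 Covariance operators and conditional independence

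Let $Y$ take values in a standard Borel space. Let $\mathcal H_Y$ be a separable RKHS on that space, with a measurable kernel satisfying $k_Y(y,y)\le1$. As in [1], we assume that $\mathcal H_Y$ is *probability-determining*: distinct probability measures have distinct mean elements.

On $\mathbb R^m$ and its subspaces we use the kernel $k(x,x')=\exp(-|x-x'|^2/2)$. Other widths are obtained by rescaling $X$. A finite signed measure whose convolution with a Gaussian vanishes is zero, so the Gaussian RKHS is dense in $L^2$ of every finite Borel measure.

All subspaces $S$ are nonzero. We write $\|\cdot\|_2$ for the norm of $L^2(P_X)$, also for Hilbert-valued functions, and put

$$E_SF=E[F(X)\mid\Pi_SX],\qquad \mu(x)=E[k_Y(\cdot,Y)\mid X=x],\qquad \phi(x)=k(\cdot,x).$$

Let $\mathcal G$ be an RKHS of functions of $X$ whose kernel is integrable on the diagonal. By [2, Proposition 2], its conditional covariance operator $\Sigma$ on $\mathcal H_Y$ is determined by

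$$\langle g,\Sigma g\rangle=\inf_{f\in\mathcal G}\operatorname{Var}[g(Y)-f(X)]. \tag{2}$$

We write $\Sigma_{YY|X}$ for the operator of the kernel $k(x,x')$, and $\Sigma_{YY|S}$ for that of $k(\Pi_Sx,\Pi_Sx')$. For $h\in L^2(P_X)$, we write $\Sigma_{YY|S,h}$ for the operator of

$$k(\Pi_Sx,\Pi_Sx')\,\bigl(1+h(x)h(x')\bigr). \tag{3}$$

This is the product construction of [1] for the pair $(U,X)$, with $\mathcal H_{12}=\operatorname{span}\{1,h\}$. Its functions are $a(U)+b(U)h(X)$, with $a,b$ in the Gaussian RKHS on $S$.

Define

$$c_S(u)=\operatorname{Cov}[\mu(X),h(X)\mid U=u]\in\mathcal H_Y,\qquad \Lambda(S)=E\|c_S(U)\|.$$

**Theorem 1.** *For every law of $(X,Y)$, every $h\in L^2(P_X)$ and every $S$,*

$$\Sigma_{YY|S}\ge\Sigma_{YY|S,h}\ge\Sigma_{YY|X},$$

*and all three operators coincide if $S$ is effective. With the convention $0/0=0$,*

$$\Delta_h(S):=\operatorname{Tr}(\Sigma_{YY|S}-\Sigma_{YY|S,h})=E\,\frac{\|c_S(U)\|^2}{\operatorname{Var}[h(X)\mid U]}. \tag{4}$$

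*In particular, $\Lambda(S)^2\le\|h\|_2^2\,\Delta_h(S)$.*

*Proof.* The infimum in (2) may be taken over the $L^2$ closure of $\mathcal G$. Apply denseness of the Gaussian RKHS to the measures $P_U(du)$ and $E[h^2\mid U=u]P_U(du)$. It shows that the closure for the kernel (3) is the orthogonal sum

$$L^2(P_U)\ \oplus\ \bigl\{b(U)(h-E_Sh):E[b(U)^2\operatorname{Var}(h\mid U)]<\infty\bigr\}.$$

This space lies between $L^2(P_U)$ and $L^2(P_X)$, which gives the inequalities. If $S$ is effective, then $E[g(Y)\mid X]\in L^2(P_U)$, so they are equalities.

The projection of $g(Y)$ on the second summand has $b=\operatorname{Cov}(g(Y),h\mid U)/\operatorname{Var}(h\mid U)$. Summing its squared norm over an orthonormal basis of $\mathcal H_Y$ gives (4). The last assertion is the Cauchy–Schwarz inequality. ∎

We compare $\Delta_h$ with a measure of dependence that uses the whole Gaussian RKHS on $\mathbb R^m$. Put

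$$C_S=E_S(\mu\otimes\phi)-E_S\mu\otimes E_S\phi,\qquad \delta(S)=\|C_S\|_2.$$

Here $C_S(u)$ is the cross-covariance of the features of $Y$ and $X$ given $U=u$. Its norm is the Hilbert–Schmidt conditional independence criterion of Park and Muandet [4], and is at most $1$ by the Cauchy–Schwarz inequality. We have

$$\delta(S)=0\iff S\text{ is effective}. \tag{5}$$

Indeed, if $C_S(u)=0$, each coordinate of the vector measure $(\mu(x)-E_S\mu(u))P(dx\mid u)$ has zero Gaussian convolution. So $\delta(S)=0$ implies $\mu(X)=E_S\mu$, which gives (1) because $\mathcal H_Y$ is probability-determining. The converse is immediate.

### 2.2 Covering numbers of conditional expectations

Without smoothness we have no useful modulus of continuity for $S\mapsto E_SF$. The next theorem shows that the range of this map is nevertheless small.

We use the following fact about Vapnik–Chervonenkis classes [14, Lemmas 2.6.15 and 2.6.18(viii), Theorem 2.6.7]. Let $\mathcal Q$ be a finite-dimensional vector space of measurable functions, and let $\psi$ be bounded and monotone. Then, for every probability measure $\nu$ and $0<\eta\le1$, the class $\psi\circ\mathcal Q$ is covered by $C\eta^{-V}$ balls of radius $\eta$ in $L^2(\nu)$, where $C$ and $V$ do not depend on $\nu$. By taking differences, the same holds when $\psi$ has bounded variation. This device is familiar from kernel smoothing [15]. We apply it in the frequency domain.

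**Theorem 2.** *Assume (M). There are $D=D(m,\tau)$ and $C=C(m,\tau,L)$ with the following property. Let $F$ be a Borel map from $\mathbb R^m$ to the unit ball of a separable Hilbert space, and let $0<\varepsilon\le1$. Then the subspaces of $\mathbb R^m$ can be divided into at most $C\varepsilon^{-D}$ classes, within each of which*

$$\|E_SF-E_TF\|_2\le\varepsilon.$$

*Moreover, for every square-integrable $F$, the map $S\mapsto E_SF$ is continuous in $L^2(P_X)$ on each Grassmannian.*

*Proof.* It suffices to treat one dimension $r$, with $1\le r<m$. For $R\ge1$ let $A=\{x:|x|\le R,\ p(x)\le R\}$. Then $P(X\notin A)\le\rho:=LR^{-\tau}$, and we take $R$ so large that $\rho<1$. Define

$$w=(F,1)\,p1_A,\qquad (a_S,b_S)(x)=\int_{S^\perp}w(x+v)\,dv,\qquad F_S=a_S/b_S.$$

Then $\|F_S\|\le1$ and $E_SF=F_S\,E_S1_A+E_S(F1_{A^c})$. Hence $\|E_SF-F_S\|\le2E_S1_{A^c}$, and

$$\|E_SF-F_S\|_2\le2\sqrt\rho. \tag{6}$$

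The function $b_S$ is the marginal of $p1_A$ on $S$, and it vanishes outside the ball of radius $R$ in $S$. Therefore $P(X\in A,\ b_S(X)<t)\le t(2R)^m$ for every $t>0$. Where $b_S\ge t$, we use the identity

$$F_S-F_T=\frac{(a_S-a_T)+F_T(b_T-b_S)}{b_S}.$$

Since $p\le R$ on $A$, it follows that

$$\|F_S-F_T\|_2^2\le4\rho+4t(2R)^m+\frac{2R}{t^2}\int_A\|(a_S,b_S)-(a_T,b_T)\|^2dx. \tag{7}$$

Choose a smooth, compactly supported radial function $\chi$ on $\mathbb R^{m-r}$ that equals $1$ on the ball of radius $2$. For $x\in A$,

$$(a_S,b_S)(x)=\int_{S^\perp}w(x+v)\chi(v/R)\,dv.$$

Write $\hat\chi(\zeta)=\psi(|\zeta|^2)$, and extend $\psi$ by a constant to the negative half-line. The function $\psi$ has bounded variation because $\hat\chi$ is a Schwartz function. As an operator on $L^2(\mathbb R^m)$, the last integral is the Fourier multiplier $R^{m-r}\psi_S$, where

$$\psi_S(\xi)=\psi\bigl(R^2|\Pi_{S^\perp}\xi|^2\bigr).$$

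Let $\nu$ be the probability measure with density proportional to $\|\hat w(\xi)\|^2$. As $\int\|w\|^2dx\le2R$, Plancherel's theorem bounds the integral in (7) by $2R^{2(m-r)+1}\|\psi_S-\psi_T\|_{L^2(\nu)}^2$. Together with (6), this gives

$$\|E_SF-E_TF\|_2\le6\sqrt{LR^{-\tau}}+2\sqrt{t(2R)^m}+\frac{2R^m}{t}\,\|\psi_S-\psi_T\|_{L^2(\nu)}. \tag{8}$$

Choose $R\asymp\varepsilon^{-2/\tau}$ and $t\asymp\varepsilon^2R^{-m}$ so that the first two terms equal $\varepsilon/3$. The third is at most $\varepsilon/3$ once $\|\psi_S-\psi_T\|_{L^2(\nu)}\le c\,\varepsilon^{3+4m/\tau}$. All the $\psi_S$ belong to $\psi\circ\mathcal Q$, where $\mathcal Q$ is the space of quadratic forms on $\mathbb R^m$. This proves the covering bound with $D=V(3+4m/\tau)$, where $V$ depends only on $m$.

As $T\to S$, the third term in (8) tends to zero by dominated convergence. This proves continuity for bounded $F$. It extends to $L^2$ because each $E_S$ is a contraction. ∎

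### 2.3 Conditional independence for all subspaces

From now on, $h$ is a continuous centered Gaussian process on $\mathbb R^m$ with covariance $k$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over $h$; the symbol $E$ refers to $(X,Y)$ with $h$ fixed. Since $\mathbb E\|h\|_2^2=1$, Theorem 1 applies almost surely.

We may write $h=\sum_i\xi_ie_i$, where $(e_i)$ is an orthonormal basis of the Gaussian RKHS and the $\xi_i$ are independent standard normal variables. This shows that $c_S(u)$ is a centered Gaussian element of $\mathcal H_Y$, with $\mathbb E\|c_S(u)\|^2=\|C_S(u)\|^2$.

For a nonzero centered Gaussian element $Z$ of a Hilbert space and any fixed vector $z$,

$$\mathbb P(\|z+Z\|\le t)\le\frac{2t}{(\mathbb E\|Z\|^2)^{1/2}}. \tag{9}$$

To see this, let $\lambda_i$ be the eigenvalues of the covariance, and apply Markov's inequality to

$$\mathbb E\,e^{-\|z+Z\|^2/2t^2}\le\prod_i(1+\lambda_i/t^2)^{-1/2}\le(1+\mathbb E\|Z\|^2/t^2)^{-1/2}.$$

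One power of $t$ is too little for a union bound over subspaces. Arbitrarily many powers are available, because a single path $h$ has partly independent restrictions to different fibers of $\Pi_S$.

**Lemma 3.** *Assume (M). For each integer $N\ge1$ there are $\beta=\beta(m,\tau,N)$ and $C=C(m,\tau,L,N)$ such that, whenever $\delta(S)>0$ and $t>0$,*

$$\mathbb P(\Lambda(S)\le t)\le C\,t^N\delta(S)^{-\beta}.$$

*Proof.* Write $\delta=\delta(S)$ and fix a unit vector $e\in S$.

*Separated fibers.* For an interval $I$ and any $R>0$, condition (M) gives

$$P(e\cdot X\in I)\le LR^{-\tau}+R(2R)^{m-1}|I|.$$

Taking $R=|I|^{-1/(m+\tau)}$ yields the bound $C|I|^\gamma$, with $\gamma=\tau/(m+\tau)$.

The set $B=\{u:\|C_S(u)\|\ge\delta/2\}$ has $P_U(B)\ge3\delta^2/4$. Cut it, by the value of $e\cdot u$, into $2N$ consecutive pieces of equal probability $\pi\ge3\delta^2/(8N)$. Keep every second piece, and call these $B_1,\dots,B_N$. By the interval bound, points in different $B_i$ have $e$-coordinates at least $s=c\,\delta^{2/\gamma}$ apart, and we may assume $s\le1$.

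*The Gram matrix.* Take $u_i\in B_i$ and let $G=(k(u_i,u_j))_{i,j}$. We claim that

$$G\ge\lambda I,\qquad \lambda=c_Ns^{2(N-1)}. \tag{10}$$

Put $t_i=e\cdot u_i$. The matrix $G$ is the entrywise product of $G'=(\exp(-(t_i-t_j)^2/2))$ and a positive semidefinite matrix with unit diagonal. By the Schur product theorem it suffices to prove (10) for $G'$.

For $a\in\mathbb R^N$ let $\varphi(\omega)=\sum_ja_j\exp(\mathrm i\omega t_j)$. Then $a^TG'a$ is the integral of $|\varphi|^2$ against the standard normal law. Fix $j$. For each $l\ne j$ put $s_l=\min(1,|t_j-t_l|^{-1})$, and consider the operator

$$\varphi\mapsto\varphi(\cdot+s_l)-\exp(\mathrm is_lt_l)\,\varphi.$$

It removes the $l$th term and multiplies the $j$th by a number of modulus at least $s/2$. Apply all $N-1$ operators and take the norm in $L^2[0,1]$. This gives

$$|a_j|(s/2)^{N-1}\le2^{N-1}\|\varphi\|_{L^2[0,N]}\le C_N(a^TG'a)^{1/2},$$

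which proves (10).

*Independence.* The processes $v\mapsto h(u_i+v)$ on $S^\perp$ have joint covariance $G_{ij}k(v,v')$. By (10), they have the law of $(\sqrt\lambda\,h_i+h_i')_{i\le N}$, where the $h_i$ are independent Gaussian processes with covariance $k$, and the Gaussian family $(h_i')$ is independent of them. The vector $c_S(u_i)$ is a linear function of the $i$th process alone. Conditioning on $(h_i')$ and using (9), we obtain, for every $t'>0$,

$$\mathbb P\Bigl(\max_i\|c_S(u_i)\|\le t'\Bigr)\le\Bigl(\frac{4t'}{\delta\sqrt\lambda}\Bigr)^N. \tag{11}$$

Finally, draw $u_i$ from $P_U$ conditioned on $B_i$, independently of $h$. If $\Lambda(S)\le t$, the mean of $\sum_i\|c_S(u_i)\|$ over these draws is at most $t/\pi$. So, with probability at least $1/2$, every term is at most $2t/\pi$. Fubini's theorem and (11) give

$$\mathbb P(\Lambda(S)\le t)\le2\Bigl(\frac{8t}{\pi\delta\sqrt\lambda}\Bigr)^N.$$

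The lemma follows with $\beta=N(3+2(N-1)/\gamma)$. ∎

We can now prove the main result.

**Theorem 4.** *Assume (M), and let $\mathcal H_Y$ be as in Section 2.1. There are $\kappa=\kappa(m,\tau)$ and $c=c(m,\tau,L)>0$ such that, for every $0<\eta<1$, with probability at least $1-\eta$,*

$$\operatorname{Tr}\bigl(\Sigma_{YY|S}-\Sigma_{YY|S,h}\bigr)\ \ge\ c\,\eta^5\,\delta(S)^\kappa\qquad\text{for all subspaces }S. \tag{12}$$

*Consequently, for almost every $h$, the equivalence*

$$\Sigma_{YY|S}=\Sigma_{YY|S,h}\iff Y\perp\!\!\!\perp X\mid\Pi_SX \tag{13}$$

*holds simultaneously for all subspaces $S$, of all dimensions.*

*Proof.* Put $d(S,T)=\|C_S-C_T\|_2$, where $C_S$ and $C_T$ are regarded as functions of $X$. For $F=(\mu\otimes\phi,\mu,\phi)/\sqrt3$ we have $d(S,T)\le3\|E_SF-E_TF\|_2$. By Theorem 2, every family of subspaces contains an $\varepsilon$-net for $d$ with at most $C\varepsilon^{-D}$ members.

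Theorem 2 also shows that $\delta$ is continuous on each Grassmannian. So is $\Lambda$ whenever $h\in L^2(P_X)$, because $c_S=E_S(h\mu)-(E_Sh)(E_S\mu)$. It therefore suffices to bound $\Lambda$ from below on a countable dense family $\mathcal S$ of subspaces.

The difference $c_S-c_T$ is a centered Gaussian element of $L^2(P_X;\mathcal H_Y)$ with second moment $d(S,T)^2$, and its norm bounds $|\Lambda(S)-\Lambda(T)|$. Diagonalizing its covariance and using Jensen's inequality gives

$$\mathbb E\exp\frac{|\Lambda(S)-\Lambda(T)|^2}{4\,d(S,T)^2}\le\sqrt2.$$

Let $W(\varepsilon)$ be the supremum of $|\Lambda(S)-\Lambda(T)|$ over $S,T\in\mathcal S$ with $d(S,T)\le\varepsilon$. For a countably indexed process with these increments and packing numbers $n(\cdot)$, the chaining inequality [14, Theorem 2.2.4] gives $\mathbb EW(\varepsilon)\le C\int_0^\varepsilon\sqrt{\log(1+n(s))}\,ds$. In our case,

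$$\mathbb EW(\varepsilon)\le C\varepsilon^{3/4},\qquad 0<\varepsilon\le1.$$

Take $N=\lceil2D\rceil+1$ in Lemma 3, and let $0<t,\rho\le1$. Choose a $t^2$-net within $\{S\in\mathcal S:\delta(S)\ge\rho\}$. If some member of this family has $\Lambda(S)\le t$, then either $W(t^2)>t$ or some point of the net has $\Lambda\le2t$. The probability of this is at most

$$Ct^{1/2}+Ct^{-2D}\,t^N\rho^{-\beta}\le C_1t^{1/2}\rho^{-\beta},$$

where we take $C_1\ge1$.

Apply this bound with $\rho=2^{-j}$ and $t=(\eta\rho^{\beta+1}/2C_1)^2$, for $j=1,2,\dots$. The probabilities sum to at most $\eta/2$. Outside the corresponding events,

$$\Lambda(S)\ge c\,\eta^2\delta(S)^{2\beta+2}$$

on $\mathcal S$, and hence for all $S$. By Markov's inequality, $\|h\|_2^2\le2/\eta$ except with probability $\eta/2$. Theorem 1 now gives (12) with $\kappa=4\beta+4$.

Letting $\eta\to0$ and using (5) proves the forward implication in (13). The reverse implication is part of Theorem 1. ∎

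By (4), the left side of (13) says that $\operatorname{Cov}[g(Y),h(X)\mid U]=0$ for all $g\in\mathcal H_Y$. For a binary response this is the single equation $\operatorname{Cov}[Y,h(X)\mid U]=0$.

If only countably many subspaces are considered, as in variable selection, (13) holds without (M). It suffices to apply (9) to $c_S\in L^2(P_X;\mathcal H_Y)$ for each of them. This is the fixed-hypothesis argument of [6, 8].

## 3 Examples

### 3.1 A function that works for each subspace but not for all

Let $X$ be uniform on the unit ball of $\mathbb R^m$, $m\ge2$, and let $Y$ be binary with $P(Y=1\mid X)=(1+X_1)/2$. A subspace is effective exactly when it contains the first coordinate axis.

Replace $h$ by $k(\cdot,z)$, where $z$ is drawn from a density. For a fixed non-effective $S$, the function $z\mapsto E[(Y-E[Y\mid U])k(X,z)]$ is analytic and not identically zero. So (13) holds almost surely for that $S$.

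Now let $S$ be the line through $z$, and put $V=X-U$. Given $U$, the law of $V$ is symmetric, $k(X,z)$ is even in $V$, and $E[Y\mid X]$ is affine in $V$. The conditional covariance therefore vanishes, although $S$ is almost surely not effective. The simultaneous statement fails with probability one.

### 3.2 A density alone is not enough

**Theorem 5.** *Let $q\ge1$, and let $h=(h_1,\dots,h_q)$ consist of independent centered Gaussian processes on $\mathbb R^2$ with covariance $k$. There is a law of $(X,Y)$, with $Y\in\{0,1\}$ and with $X$ having a compactly supported density, for which the following holds with positive probability: some non-effective line $S$ satisfies*

$$\operatorname{Cov}[Y,h_j(X)\mid\Pi_SX]=0,\qquad j=1,\dots,q.$$

For such a line, tensoring with $\operatorname{span}\{1,h_1,\dots,h_q\}$ leaves $\Sigma_{YY|S}$ unchanged. The construction makes one portion of mass play different roles in different projections. It is in the spirit of Riesz products and of Falconer's sets with prescribed projections [17].

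*Proof.* For $\theta\in[0,1]$ put

$$\ell_\theta(x)=x_1+\theta x_2,\qquad \mathcal R_\theta f(u)=\int f(u-\theta y,y)\,dy.$$

The operators $\mathcal R_\theta:L^1(\mathbb R^2)\to L^1(\mathbb R)$ are contractions, and they are strongly continuous in $\theta$.

By Besicovitch's theorem [16, Chapter 7], some planar null set contains a line in every direction. Choose a compact set $K\subset[0,1]^2$ of positive area that avoids all rational translates of this null set. Each $\ell_\theta(K)$ is compact and misses a dense set, so it is nowhere dense.

Let $Q=[-4q-3,4q+3]\times[0,4q+3]$, and let $Q'$ be the set of its interior points with $x_2>1$. Let $v_1,\dots,v_{2q}$ be the coordinate vectors of $\mathbb R^q$ and their negatives, and let $J_i$ be the strip $2i\le x_2\le2i+1$. Choose a continuous $f^0:Q\to\mathbb R^q$ that equals $0$ for $x_2\le1$ and $v_i$ on $J_i$. The law of $h$ has full support in $C(Q;\mathbb R^q)$ and is inner regular. Hence some compact set

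$$\mathcal F\subset\{f:\|f-f^0\|_\infty\le1/(4\sqrt q)\}$$

has positive probability.

The class $Y=0$ will have density proportional to $1_K$. We construct the density $\rho$ of the class $Y=1$ on $Q'$. Let $V_\theta=\{\mathcal R_\theta1_K>0\}$, a subset of $\ell_\theta(K)\subset[0,2]$, and put $\bar f_\theta=\mathcal R_\theta(1_Kf)/\mathcal R_\theta1_K$ on $V_\theta$. Define the *mass* and the *defect* by

$$M_\theta(\rho)=1_{V_\theta}\mathcal R_\theta\rho,\qquad Z_\theta(f,\rho)=1_{V_\theta}\bigl(\mathcal R_\theta(\rho f)-\bar f_\theta\,\mathcal R_\theta\rho\bigr).$$

Both are bounded linear functions of $\rho\in L^1(Q')$ with values in $L^1$. For $\rho\ge0$,

$$|Z_\theta(f,\rho)-Z_\theta(f',\rho)|\le2\|f-f'\|_\infty M_\theta(\rho). \tag{14}$$

*Step 1: continuity.* The function $|V_\theta|=\sup_n\int\min(1,n\mathcal R_\theta1_K)$ is lower semicontinuous, so it is continuous at every point of a dense set $\Theta$. Let $\theta\to\theta_0\in\Theta$. Strong continuity gives $|V_{\theta_0}\setminus V_\theta|\to0$, and therefore $|V_\theta\triangle V_{\theta_0}|\to0$. Thus the bounded functions $1_{V_\theta}$ and $1_{V_\theta}\bar f_\theta$ converge in measure. It follows that, for fixed $f$ and $\rho$, the mass and the defect are $L^1$-continuous at every point of $\Theta$.

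*Step 2: correcting one direction.* Let $f\in\mathcal F$ and $z\in L^1(V_\theta;\mathbb R^q)$. For $u\in V_\theta$, the vector $\mathcal R_\theta(1_{J_i}f)(u)-\bar f_\theta(u)$ is within $1/(2\sqrt q)$ of $v_i$. The convex hull of these $2q$ vectors therefore contains the ball of radius $1/(2\sqrt q)$ about the origin.

So $z(u)$ is a combination of them with coefficients $\alpha_i(u)\ge0$ and $\sum_i\alpha_i(u)\le2\sqrt q\,|z(u)|$. Choosing the coefficient vector of least norm makes it measurable. Set $\alpha_i=0$ off $V_\theta$. The function $\sigma=\sum_i(\alpha_i\circ\ell_\theta)1_{J_i}$ vanishes outside $Q'$ and satisfies

$$Z_\theta(f,\sigma)=z,\qquad M_\theta(\sigma)\le2\sqrt q\,|z|,\qquad 0\le\sigma\le2\sqrt q\,|z|\circ\ell_\theta. \tag{15}$$

*Step 3: merging corrections.* Take finitely many distinct $\theta_w$, functions $f_w\in\mathcal F$, nonnegative $\sigma_w\in L^1(Q')$, and $\varepsilon>0$. We claim that there is a nonnegative $\sigma\in L^1(Q')$ such that

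$$\int\sigma\le\int\max_w\sigma_w+\varepsilon,$$

and such that, for each $w$, both $M_{\theta_w}(\sigma-\sigma_w)$ and $Z_{\theta_w}(f_w,\sigma-\sigma_w)$ have $L^1$ norm at most $\varepsilon$.

By approximation, we may assume that $\sigma_w\in C_c(Q')$. Choose $s\in C_c(Q')$ that dominates all the $\sigma_w$, is positive on their supports, and has $\int s\le\int\max_w\sigma_w+\varepsilon/2$. The ratios $\pi_w=\sigma_w/s$, extended by zero, are continuous.

Since $\ell_{\theta_w}(K)$ is closed and nowhere dense, for each integer $n_w\ge1$ there is a continuous $\zeta_w\ge0$ that vanishes on it and has average $1$ on every interval $[j/n_w,(j+1)/n_w]$. Put

$$\sigma=s\prod_w\bigl(\pi_w+(1-\pi_w)\,\zeta_w\circ\ell_{\theta_w}\bigr).$$

Let the $n_w$ tend to infinity one after another. In each limit, $\zeta_w(u)\,du$ tends vaguely to $du$, while the other factors are fixed and continuous. So the $w$th factor is replaced by $1$ in $\int\sigma$.

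The same happens, uniformly in $u$, in the integrals of $\sigma$ and $\sigma f_{w'}$ along the lines $\ell_{\theta_{w'}}=u$ with $w'\ne w$, because $\ell_{\theta_w}$ has a fixed nonzero slope along those lines. When $u\in V_{\theta_{w'}}$, the factor with index $w'$ equals $\pi_{w'}$ on the line, whatever $n_{w'}$ is. The iterated limits are therefore $\int s$ and the line integrals of $\sigma_{w'}$ and $\sigma_{w'}f_{w'}$. This proves the claim.

*Step 4: iteration.* Let $\mathcal F_n$ be a finite $2^{-n}$-net in $\mathcal F$. We construct $\rho_0\le\rho_1\le\cdots$ and directions $\theta_n(f)\in\Theta$ for $f\in\mathcal F_n$. We keep track of

$$a_n=\int_Q\max_{f\in\mathcal F_n}M_{\theta_n(f)}(\rho_n)\circ\ell_{\theta_n(f)},\qquad b_n=\int_Q\max_{f\in\mathcal F_n}|Z_{\theta_n(f)}(f,\rho_n)|\circ\ell_{\theta_n(f)}.$$

Start with $\rho_0=1_{Q'}$ and any directions in $\Theta$.

Given stage $n$, assign to each $f\in\mathcal F_{n+1}$ some $f'\in\mathcal F_n$ within distance $2^{-n}$. Choose the $\theta_{n+1}(f)\in\Theta$ distinct and close to $\theta_n(f')$. Let $a'$ and $b'$ be the two integrals computed with the new net and directions, but still with $\rho_n$. The map $(\theta,z)\mapsto z\circ\ell_\theta$ is continuous from $[0,1]\times L^1(\mathbb R)$ to $L^1(Q)$. So, by Step 1 and (14), we can arrange that

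$$a'\le a_n+2^{-n},\qquad b'\le b_n+2^{1-n}a_n+2^{-n}.$$

For each $f\in\mathcal F_{n+1}$, apply Step 2 to the negative of its defect. Merge the resulting corrections into $\sigma$ by Step 3, and set $\rho_{n+1}=\rho_n+\sigma$. For small enough $\varepsilon$, (15) gives

$$b_{n+1}\le2^{-n},\qquad a_{n+1}\le a'+2\sqrt q\,b'+2^{-n},\qquad \int\sigma\le2\sqrt q\,b'+2^{-n}.$$

Hence $a_{n+1}+1\le(1+C2^{-n})(a_n+1)$, and $(a_n)$ is bounded. The added masses are then $O(2^{-n})$, so $\rho_n$ converges in $L^1$ to some $\rho$.

*Step 5: the law.* Up to a common normalizing constant, let $P(X\in dx,Y=0)=1_K\,dx$ and $P(X\in dx,Y=1)=\rho\,dx$. Suppose that $h\in\mathcal F$. Choose $f_n\in\mathcal F_n$ with $f_n\to h$, and a subsequence along which $\theta_n(f_n)\to\theta$.

The corresponding defects have $L^1$ norm at most $b_n\to0$. Multiply them by $\mathcal R_{\theta_n(f_n)}1_K\le1$ and pass to the limit, using strong continuity. We obtain

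$$\mathcal R_\theta1_K\cdot\mathcal R_\theta(\rho h)-\mathcal R_\theta(1_Kh)\cdot\mathcal R_\theta\rho=0\quad\text{a.e.}$$

The left side is $(\mathcal R_\theta1_K+\mathcal R_\theta\rho)^2\operatorname{Cov}[Y,h(X)\mid\ell_\theta(X)=\cdot\,]$, so the conditional covariances vanish.

Finally, $Y$ is a function of $X$, since $K\cap Q'=\emptyset$. Both values of $Y$ have positive conditional probability when $\ell_\theta(X)\in V_\theta$, since $\rho\ge1_{Q'}$, and this event has positive probability. So the line spanned by $(1,\theta)$ is not effective. ∎

## 4 Extension to finitely many linear regressors

In the kernel (3), the coefficient of $h$ varies with $U$. Constant coefficients suffice if a bounded number of functions is used. For $\mathbf z=(z_1,\dots,z_N)\in(\mathbb R^m)^N$, let $\Sigma_{YY|S,\mathbf z}$ be the operator (2) for the partially linear model

$$a(\Pi_Sx)+\sum_{j=1}^Nb_j\,k(x,z_j),\qquad b_j\in\mathbb R,$$

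with $a$ in the Gaussian RKHS on $S$. The next result is a counterpart, uniform in $S$, of the random-location criterion of [8].

**Theorem 6.** *Assume (M), and let $N>D(m,\tau)$, with $D$ as in Theorem 2. For Lebesgue-almost every $\mathbf z$, simultaneously for all subspaces $S$,*

$$\Sigma_{YY|S}=\Sigma_{YY|S,\mathbf z}\iff Y\perp\!\!\!\perp X\mid\Pi_SX.$$

*Proof.* Let $g$ belong to a fixed orthonormal basis of $\mathcal H_Y$, and put

$$F=\langle g,\mu\rangle,\qquad \varphi_S(z)=E[(F-E_SF)\,k(X,z)].$$

By (2), the two operators are equal exactly when $\varphi_S(z_j)=0$ for all $j$ and all such $g$. The function $\varphi_S$ is real analytic, and it vanishes identically exactly when $F=E_SF$. It therefore suffices to fix $g$ and show that the tuples lying in the zero set of some nonzero $\varphi_S$ form a null set.

At a zero $z_j$ of a nonzero analytic function $\varphi_S$, there are a multi-index $\alpha_j$ and a coordinate $i_j$ with $\partial^{\alpha_j}\varphi_S(z_j)=0$ and $\partial_{i_j}\partial^{\alpha_j}\varphi_S(z_j)\ne0$. Taking a countable union, we may fix these indices and an integer $n$. We then consider the tuples in $[-n,n]^{mN}$ for which some $S$ satisfies

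$$\partial^{\alpha_j}\varphi_S(z_j)=0,\qquad|\partial_{i_j}\partial^{\alpha_j}\varphi_S(z_j)|\ge2/n\qquad(j\le N).$$

Every derivative of $k$ is bounded. Hence

$$\|\partial^\alpha\varphi_S\|_\infty\le C_\alpha,\qquad\|\partial^\alpha(\varphi_S-\varphi_T)\|_\infty\le C_\alpha\|E_SF-E_TF\|_2.$$

Choose one representative from each class in Theorem 2, and let $T$ represent the class of $S$. For small $\varepsilon$, the point $z_j$ lies in

$$\{z\in[-n,n]^m:\ |\partial^{\alpha_j}\varphi_T(z)|\le C\varepsilon,\ |\partial_{i_j}\partial^{\alpha_j}\varphi_T(z)|\ge1/n\}.$$

This set has volume $O(\varepsilon)$, uniformly in $T$. To see this, cut each segment of the cube parallel to axis $i_j$ into a bounded number of pieces on which $\partial_{i_j}\partial^{\alpha_j}\varphi_T$ varies by less than $1/(2n)$. On any piece that meets the set, $\partial^{\alpha_j}\varphi_T$ is monotone with slope at least $1/(2n)$ in absolute value.

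The tuples under consideration thus have outer measure $O(\varepsilon^{N-D})$, which tends to zero with $\varepsilon$. ∎

The number of regressors must grow with $m$. In the example of Section 3.1, let $N<m$. For almost every $\mathbf z$ there is a hyperplane $S$ that contains all the $z_j$ but not the first axis. Reflection in $S$ preserves each $k(X,z_j)$ and changes the sign of $E[Y\mid X]-E[Y\mid\Pi_SX]$. The operators then agree at a non-effective subspace.

## 5 Conclusion

Under (M), the characterization of effective subspaces in [1, 2] does not require a kernel that can fit the full regression. One random function of $X$, with a coefficient depending on the projection, detects every non-effective subspace. So do finitely many generic Gaussian bumps with constant coefficients. On a sample, the kernel (3) has a Gram matrix whose rank is at most twice that of the Gram matrix of $U$.

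All of these results concern population operators, and the exceptional sets of $h$ and $\mathbf z$ depend on the law of $(X,Y)$. We have not optimized the exponents $D$ and $\kappa$. The least number of regressors in Theorem 6 remains open, as does the exact integrability threshold between Theorems 4 and 5.
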